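\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}
\newcommand{\w}{\omega}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\begin{document}

\title{Co-ownership, the core, and strategy-proofness\\ in the housing market model}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine which ownership structures preserve the two classical properties of the housing market model. There are $n$ agents with strict ordinal preferences over $n$ objects, endowments form a fixed doubly stochastic matrix, and assignments are compared by first-order stochastic dominance. The strong core is nonempty at every preference profile if and only if at most two objects are co-owned. A strategy-proof, individually rational, and sd-efficient mechanism exists if and only if $n\le 3$ or no object is co-owned. So with four or more agents, any amount of co-ownership rules out such a mechanism. We also show that, when all ownership shares are positive, no strategy-proof mechanism selects from the weak core if $n\ge131$ or if there are four objects of which no agent owns more than a quarter. The last case includes equal division among four or more agents.
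\end{abstract}

\newpage

\section{Introduction}\label{section:intro}

This paper asks how much co-ownership the theory of the housing market of \cite{SS74} can accommodate. When each agent owns one whole object and preferences are strict, the theory rests on two facts. The strong core is nonempty \citep{RP77}, and the top trading cycle (TTC) mechanism, which finds it, is strategy-proof, individually rational, and efficient \citep{Roth82}. Both facts can fail when agents own fractions of objects. \cite{YZ25} define the strong and weak cores for that setting. They give an economy whose strong core is empty and prove that the weak core never is. \cite{AS11} give an endowment matrix for which no mechanism is strategy-proof, individually rational, and sd-efficient.

These counterexamples show that nothing works for all endowments at once. A designer, however, faces one ownership structure, which she usually observes, and needs to know what can be done for that structure. A counterexample at a different matrix does not tell her. Individual rationality ties every agent to her own endowment, so an example cannot simply be embedded in a market with other endowments. One might hope, in particular, that the classical theory survives when only a few objects are shared, or when the shared fractions are small.

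We settle the matter for every doubly stochastic endowment matrix. The strong core is nonempty at all strict preference profiles exactly when at most two objects are co-owned, and in that case an ordinal trading algorithm finds one of its elements. A strategy-proof, individually rational, and sd-efficient mechanism exists exactly when there are at most three agents or no object is co-owned. Neither boundary depends on the sizes of the shares. With four or more agents, the original model is thus the only ownership structure that admits such a mechanism. We then drop efficiency and ask whether a strategy-proof mechanism can at least select from the weak core. For endowments with all shares positive, the answer is negative if there are at least $131$ agents, or if there are four objects of which nobody owns more than a quarter. This covers almost every endowment matrix in large markets, as well as equal division among four or more agents.

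The earlier negative results that we know of concern particular matrices. Theorem 3 of \cite{AS11} treats equal division among four agents, and \cite{Nesterov17} studies the same conflict under the equal division lower bound in house allocation. Both are special cases of our second characterization.\footnote{What happens under probabilistic endowments is also raised as a direction for research in Section 6 of ``A characterization of strategy-proof probabilistic assignment rules,'' arXiv:2511.04142, which treats deterministic endowments.} \cite{Aziz15} obtains an impossibility at one five-agent matrix using only weak strategy-proofness. Our results use the full notion and do not imply his. On the core, \cite{Basteck18} and \cite{YZ25} show that no-envy requirements conflict with the weak core, and \cite{BLXZ26} prove that a refinement of the weak core is nonempty under cardinal utilities. \cite{Kesten09} and \cite{YZ21} develop trading algorithms for co-owned objects with the aim of fairness. Our algorithm orders the trades so as to prevent blocking.

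The main step toward the second characterization is an identity that the endowment matrix must satisfy whenever a mechanism exists. We obtain it from an alternating sum over $2^n$ profiles, a device that \cite{Walker80} used to study budget balance in dominant strategy mechanisms. The three rankings in these profiles follow a pattern used by \cite{LZ19} together with equal treatment of equals. The identity leaves only very sparse matrices. We exclude them by a three-object argument, in the spirit of the impossibilities for unequal capacities in \cite{BKP22}. Our weak core result builds on the example of \cite{YZ25} in which agents trade within two separate pairs of objects. We do not have a full characterization of the endowments that allow a strategy-proof selection from the weak core.

\section{Housing markets with fractional endowments}\label{section:model}

We use the model of \cite{YZ25}. The set of agents is $I=\{1,\ldots,n\}$, and $O$ is a set of $n$ objects. An \textbf{allocation} is a doubly stochastic matrix $p=(p_{i,o})_{i\in I,o\in O}$, and its row $p_i$ is the \textbf{assignment} of $i$. For $T\subseteq O$ we write $p_i(T)=\sum_{o\in T}p_{i,o}$. The \textbf{endowment matrix} $\w$ is a fixed allocation. Agent $i$ \textbf{owns} $o$ if $\w_{i,o}>0$, and \textbf{holds} $o$ in $p$ if $p_{i,o}>0$. An object is \textbf{co-owned} if it has at least two owners.

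An object that is not co-owned is the entire endowment of its owner. So if $m$ objects are co-owned, they belong to exactly $m$ agents, each of whom owns at least two of them and nothing else. In particular $m\neq1$. The original housing market is the case $m=0$.

Each agent $i$ has a strict ranking $\succ_i$ of $O$, and every profile $\succ_I=(\succ_i)_{i\in I}$ is admissible. An \textbf{upper set} of $\succ_i$ consists of its $k$ best objects for some $k$. We write $p_i\succsim^{sd}_i p'_i$ if $p_i(T)\ge p'_i(T)$ for every upper set $T$ of $\succ_i$, and $p_i\succ^{sd}_i p'_i$ if in addition $p_i\ne p'_i$. An allocation $p$ is \textbf{individually rational} (IR) if $p_i\succsim^{sd}_i\w_i$ for all $i$. It is \textbf{sd-efficient} if no allocation $p'\neq p$ has $p'_i\succsim^{sd}_i p_i$ for all $i$.

A \textbf{mechanism} $\varphi$ for $\w$ maps profiles to allocations. It may depend on $\w$ in any way. It is IR, or sd-efficient, if its outcome has that property at every profile. It is \textbf{strategy-proof} if $\varphi_i(\succ_I)\succsim^{sd}_i\varphi_i(\succ'_i,\succ_{-i})$ for all $\succ_I$, $i$, and $\succ'_i$.

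\section{Main result}\label{section:result}

The following notions are those of \cite{YZ25}.

\begin{definition}
Let $S\subseteq I$ have at least two members, and let $p$ and $p'$ be allocations with $\sum_{i\in S}p'_i=\sum_{i\in S}\w_i$. Then $S$ \textbf{weakly blocks} $p$ via $p'$ if $p'_i\succsim^{sd}_i p_i$ for all $i\in S$, strictly for some $i\in S$. It \textbf{strongly blocks} $p$ via $p'$ if $p'_i\succ^{sd}_i p_i$ for all $i\in S$.
\end{definition}

\begin{definition}
An IR allocation is in the \textbf{strong core} if no coalition weakly blocks it, and in the \textbf{weak core} if no coalition strongly blocks it. A mechanism \textbf{selects} from a core if its outcome lies in that core at every profile.
\end{definition}

\begin{theorem}\label{thm}
Fix an endowment matrix $\w$.
\begin{enumerate}
\item The strong core is nonempty at every profile if and only if at most two objects are co-owned.
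\item A strategy-proof, IR, and sd-efficient mechanism exists if and only if $n\le3$ or no object is co-owned.
\item Suppose that all entries of $\w$ are positive. If $n\ge131$, or if there are four objects of which no agent owns more than $1/4$, then no strategy-proof mechanism selects from the weak core.
\end{enumerate}
\end{theorem}

The first two boundaries differ. Strong core allocations are sd-efficient, so when $n\ge4$ and exactly two objects are co-owned, the strong core is always nonempty but no strategy-proof mechanism selects from it. The impossibility in the second statement needs only the absence of mutually beneficial swaps between two agents, which is the fractional form of the pair-efficiency of \cite{Ekici24}. We have not tried to optimize the number $131$.

\section{Proof of \autoref{thm}}\label{section:proof}

We use three standard observations throughout.

\begin{itemize}
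\item[(O1)] If $T$ is an upper set for every agent and $p$ is IR, then $p_i(T)=\w_i(T)$ for all $i$. Indeed, $p_i(T)\ge\w_i(T)$, and both sides sum to $|T|$ over the agents.
\item[(O2)] If $\varphi$ is strategy-proof and $T$ is an upper set of both $\succ_i$ and $\succ'_i$, then $i$ receives the same amount of $T$ under the two reports, given the reports of the others. This follows by applying strategy-proofness in both directions.\footnote{It is the upper and lower invariance used by \cite{MS20}.}
\item[(O3)] In an sd-efficient allocation, if $i$ holds $o$ and prefers $o'$ to $o$, then no agent who prefers $o$ to $o'$ holds $o'$. Otherwise the two could swap small amounts.
\end{itemize}

\subsection{Proof of the first statement}

\textbf{The strong core is empty at some profile if three or more objects are co-owned.}

We first find an agent $j$ and distinct objects $a,b$ such that
\begin{equation}\label{eq:two}
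\w_{j,a}>0,\ \text{and two agents other than $j$ each own at least $\w_{j,a}$ of $b$.}
\end{equation}
Let $\w_{j,a}$ be the smallest positive entry of $\w$. If some co-owned $b\ne a$ has two owners other than $j$, then \eqref{eq:two} holds. Otherwise, every co-owned object other than $a$ is owned by $j$ and exactly one other agent. Take two such objects $b,b'$ with $\w_{j,b}\le\w_{j,b'}$, and let $k,k'$ be their other owners. The endowment of $k$ outside $b$ totals $\w_{j,b}$, while
\[
\w_{k',b'}=1-\w_{j,b'}\ge\w_{j,b}+\w_{j,a}>\w_{j,b}.
\]
So $k\neq k'$, and $k$ owns a share in $(0,\w_{j,b}]$ of some $a'\notin\{b,b'\}$. Both $j$ and $k'$ own at least that much of $b'$. Thus \eqref{eq:two} holds for $(k,a',b')$.

Given \eqref{eq:two}, let all agents have a common ranking that begins with $a,b$, except that $j$ swaps $a$ and $b$. By (O1), every IR allocation $p$ has the following form. Each $i\neq j$ gives an amount $u_i\in[0,\w_{i,b}]$ of $b$ to $j$ in return for the same amount of $a$, with $\sum_{i\ne j}u_i\le\w_{j,a}$, and nothing else is traded. Choose $k\ne j$ with $u_k>0$, or any $k\neq j$ if there is no trade. Then
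\[
\sum_{i\ne j,k}u_i<\w_{j,a}\le\sum_{i\neq j,k}\w_{i,b}.
\]
So the coalition $I\setminus\{k\}$ can raise the amounts $u_i$ of its members until they sum to $\w_{j,a}$. No member is hurt and some member gains. Hence $p$ is weakly blocked.

\bigskip
\noindent\textbf{A trading process.}

For the converse we trade along cycles. Each agent has a \textit{residual endowment}, initially $\w_i$, and is \textit{active} while it is nonzero. An object is \textit{available} while someone has a residual share of it, and \textit{exhausted} afterwards. Each active agent points to her best available object.

A \textit{cycle} consists of distinct agents $i_1,\ldots,i_k$ pointing to distinct objects $o_1,\ldots,o_k$ such that $i_{t+1}$ has a residual share of $o_t$, where $i_{k+1}=i_1$. In one \textit{step} we choose a cycle and an amount $\delta>0$ not exceeding any of these shares, and each $i_t$ \textit{buys} $\delta$ of $o_t$ from $i_{t+1}$. The amount leaves the residual endowment of the seller and enters the assignment of the buyer. We \textit{clear} the cycle if $\delta$ is as large as possible.

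A cycle exists whenever some agent is active, and each clearing reduces a positive residual share to zero. So repeated clearing ends in an allocation $p$. It is IR, since an agent always buys an object that is at least as good as the one she sells.

\begin{lemma}\label{lem:leak}
Suppose that $S$ weakly blocks the outcome $p$ of such a process. Then there is a step $r$ such that:
\begin{itemize}
\item[(a)] some object $e$ exhausted at step $r$ has been sold, at least in part, by a member of $S$ to an outsider;
\item[(b)] for every object $o$, the members of $S$ together buy at most $\sum_{i\in S}\w_{i,o}$ of $o$ in steps $1,\ldots,r$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $S$ block via $p'$. Say that $o$ \textit{leaks} if a member ever sells some of it to an outsider, and that $o$ is \textit{settled} if $p'_{i,o}=p_{i,o}$ for all $i\in S$. Suppose that all objects exhausted before step $q$ are settled. If $i\in S$ buys $o$ at step $q$ or earlier, then all objects that she prefers to $o$ are settled, so $p'_i\succsim^{sd}_ip_i$ gives
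\begin{equation}\label{eq:geq}
p'_{i,o}\ge p_{i,o}.
\end{equation}
If $o$ is exhausted at step $q$, then \eqref{eq:geq} holds for all $i\in S$. If moreover $o$ does not leak, then $\sum_{i\in S}p_{i,o}\ge\sum_{i\in S}\w_{i,o}=\sum_{i\in S}p'_{i,o}$, so $o$ is settled.

Not all objects are settled, so by induction some object leaks. Let $r$ be the first step at which a leaking object is exhausted. Then (a) holds. All objects exhausted before step $r$ are settled, and summing \eqref{eq:geq} over the members who buy $o$ by step $r$ gives (b).
\end{proof}

Call a cycle \textit{split} if it contains both a member of $S$ and an outsider. By (a), a split cycle is traded by step $r$. On any such cycle some member buys an object from an outsider. By (b), a member also owns that object, so it is co-owned. In particular, if no object is co-owned, the outcome is in the strong core.

\bigskip
\noindent\textbf{The strong core is nonempty if exactly two objects are co-owned.}

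Let agents $1$ and $2$ co-own $a$ and $b$. The order of trades now matters. For example, let each own half of $a$ and half of $b$, let $3$ own $c$, and let the three rankings be $acb$, $cab$, and $abc$. First $1$ keeps her half of $a$, and $2$ sells hers to $3$ for half of $c$. Then $1$ and $2$ both offer $b$ for the rest of $c$. If $1$ gets it, $\{2,3\}$ weakly blocks. We use colors to record which co-owner an agent has come to depend on.

A cycle is \textit{private} if it involves neither $a$ nor $b$. The \textit{route} of an active agent $h\in\{1,2\}$ starts at $h$ and repeatedly moves to the owner of the object to which the current agent points, as long as that object is not $a$ or $b$. It either runs into a private cycle or ends with a \textit{last agent}, possibly $h$, who points to $a$ or $b$. If $h$ has a residual share of that object, the route is a cycle, which we call the \textit{$h$-cycle}.

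\medskip
\textit{Phase 1.} Clear private cycles until none is left. Their agents leave with whole objects. Let $R_1$ and $R_2$ be the resulting routes, and name the objects so that $R_1$ ends at $a$.
\begin{itemize}
\item If $R_2$ ends at $b$, the routes are disjoint. Let $t=\w_{1,a}=\w_{2,b}$. Trade $t$ along $R_1$, then $t$ along $R_2$, and then $1-t$ along the cycle formed by joining the two routes. Go to Phase 4.
\item If $R_2$ ends at $a$, trade $\w_{1,a}$ along $R_1$ and then $\w_{2,a}$ along $R_2$. If the routes share an agent, go to Phase 4. Otherwise give color $1$ to the agents of $R_1$ and color $2$ to those of $R_2$, and go to Phase 2.
\end{itemize}
In both cases, the trades along the routes exhaust no object before the last of them.

\medskip
\textit{Phase 2.} Now $a$ is exhausted, so every cycle is private, the $1$-cycle, or the $2$-cycle. While $b$ is available and some cycle does not contain both colors, clear such a cycle and update the colors as follows. If it is private and contains a colored agent, give that color to all of its agents. If it is the $h$-cycle, give color $h$ to all agents who precede its last colored agent. The agents who follow the last colored agent stay uncolored and form the \textit{tail} of the cycle.

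\medskip
\textit{Phase 3.} If $b$ is still available, trade along every existing cycle a positive amount so small that no residual share falls to zero.

\medskip
\textit{Phase 4.} Clear cycles in any order until no agent is active.

\begin{lemma}\label{lem:tail}
After any step of Phase 2 that leaves $b$ available, the object of every agent who has been in a tail is available.
\end{lemma}

\begin{proof}
Let $W$ be the set of agents who have been in a tail so far. We show by induction that, while $b$ is available: (i) each agent in $W$ is uncolored, and her residual share is at least the remaining amount of $b$; (ii) following the pointers from an agent in $W$ leads to $b$ through agents of $W$ only; and (iii) every other uncolored active agent has never traded.

These properties hold at the start of Phase 2, when $W$ is empty. By (ii), a private cycle avoids $W$. Its agents either all become colored or, by (iii), all leave with whole objects. On an $h$-cycle, (i) and (ii) imply that every agent of $W$ lies in the tail. The other agents in the tail have a whole unit, by (iii), and now join $W$. The step reduces the residual shares in the tail and the remaining amount of $b$ equally. So (i) and (iii) are preserved. By (i), the objects to which the agents of $W$ point remain available, so (ii) is preserved too.
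\end{proof}

Suppose that $S$ weakly blocks the outcome, and take $r$ and $e$ from Lemma \ref{lem:leak}. A split cycle is traded by step $r$, so $S$ contains exactly one of the co-owners. Call her $h$ and call the other $g$. By Lemma \ref{lem:leak}(b), whenever a member buys an object other than $a,b$ by step $r$, its owner is a member. Hence
\begin{equation}\label{eq:nosplit}
\text{up to step $r$, private cycles are not split and $h$-cycles lie inside $S$.}
\end{equation}

The initial private cycles are not split, and the trades along $R_1$ and $R_2$ exhaust nothing before the last of them. So Phase 1 is complete by step $r$, and $R_h\subseteq S$. If the process skips Phase 2, the last agent of $R_h$ buys a whole unit of $a$ or $b$ in Phase 1, which contradicts Lemma \ref{lem:leak}(b). So the routes are disjoint and both end at $a$. The last agent of $R_h$ buys $\w_{h,a}$, which is all that $S$ owns of $a$. Therefore the last agent of $R_g$ is an outsider, and so are all of her predecessors. Thus no cycle of Phase 1 is split, and $r$ comes after Phase 1.

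Up to step $r$, agents of color $h$ are members and agents of color $g$ are outsiders. We have just shown this for the initial colors. By \eqref{eq:nosplit}, it is preserved when a private cycle or the $h$-cycle is cleared in Phase 2. When the $g$-cycle is cleared in Phase 2, its last colored agent has color $g$, so she and all of her predecessors are outsiders. This completes the induction. It also shows that, up to step $r$, any member on a split cycle of Phase 2 is in the tail.

Next, $h$ still has a residual share of $b$ after step $r$. Otherwise she has sold all of $\w_{h,b}$ along $h$-cycles, and hence to members. By Lemma \ref{lem:leak}(b), no member then buys $b$ from $g$ by step $r$. So no cycle traded by step $r$ is split, a contradiction.

If $r$ were in Phase 2, then $e$ would be the object of an agent who has been in a tail, and it would be exhausted while $b$ is available. This contradicts Lemma \ref{lem:tail}. So Phase 2 ends before step $r$, with $h$ active and $b$ available. Phase 3 is therefore carried out, and it is complete before step $r$ because it exhausts nothing. At its start, the route of $h$ either runs into a private cycle or is the $h$-cycle. That cycle is traded in Phase 3. It contains both colors, because Phase 2 has stopped, so it is split. This contradicts \eqref{eq:nosplit}, and the outcome is in the strong core.

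\subsection{Proof of the second statement}

\textbf{A mechanism exists if $n\le3$ or no object is co-owned.}

Fix a representation of $\w$ as a convex combination of permutation matrices. Run TTC from each of them and average the outcomes with the same weights, as in \cite{AbS98}. For each permutation matrix, TTC is IR, Pareto efficient, and strategy-proof \citep{SS74,Roth82}. The inequalities that define IR and strategy-proofness are linear, so the average is IR and strategy-proof. If no object is co-owned, the outcome is a Pareto efficient deterministic allocation, and hence is sd-efficient. If $n\le3$, every convex combination of Pareto efficient deterministic allocations is sd-efficient \citep[Lemma 2]{BM01}.

\medskip
For the rest of this subsection, let $n\ge4$, let $m\geq 2$ objects be co-owned, and suppose that $\varphi$ is strategy-proof, IR, and sd-efficient. We use efficiency only through (O3). Write $x^+=\max\{x,0\}$.

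\bigskip
\noindent\textbf{An identity for the endowment matrix.}

\begin{lemma}\label{lem:identity}
Let $c,d$ be distinct objects and let $\lambda_i=\w_{i,c}+\w_{i,d}$. Then
\begin{equation}\label{eq:identity}
\sum_{i<j}(\lambda_i+\lambda_j-1)^+=1.
\end{equation}
Consequently, either some agent's entire endowment lies in $\{c,d\}$, or $c$ and $d$ have at most three owners in total.
\end{lemma}

\begin{proof}
Choose a third object $b$, and list the set $A=O\setminus\{b,c,d\}$ in a fixed order. Consider the rankings
\[
P_0:\ A,b,c,d;\qquad P_1:\ b,A,c,d;\qquad P_2:\ A,c,b,d.
\]
For $S\subseteq I$, let $p^S$ be the outcome when the agents in $S$ report $P_1$ and the others report $P_0$. By (O1), $p^S_i(A\cup\{b\})=1-\lambda_i$ and $p^S_{i,c}=\w_{i,c}$. Let $F(S)=\sum_{j\notin S}p^S_{j,b}$. If $F(S)>0$, then by (O3) the agents in $S$ hold nothing in $A$, so they receive $\sum_{i\in S}(1-\lambda_i)$ of $b$. If $F(S)=0$, they receive all of $b$, so this sum is at least one. In both cases
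\[
F(S)=\Big(1-\sum_{i\in S}(1-\lambda_i)\Big)^+.
\]
Since $\sum_i\lambda_i=2$, we have $F(S)=0$ whenever $|S|\ge3$. Hence
\begin{equation}\label{eq:alt}
\sum_{S\subseteq I}(-1)^{|S|}F(S)=1-2+\sum_{i<j}(\lambda_i+\lambda_j-1)^+.
\end{equation}

We show that the left side is zero. Fix $j$. For $S\subseteq I\setminus\{j\}$, let $q^S$ be the outcome when $S$ reports $P_1$, agent $j$ reports $P_2$, and the others report $P_0$. By (O2), $q^S_{j,b}+q^S_{j,c}=p^S_{j,b}+\w_{j,c}$. If $j$ held $b$ in $q^S$, then by (O3) nobody else would hold $c$, and $j$ would receive more than one unit. So $q^S_{j,b}=0$, and
\[
p^S_{j,b}=1-\w_{j,c}-\sum_{i\ne j}q^S_{i,c}.
\]
By (O2), $q^S_{i,c}$ does not change when $i$ enters or leaves $S$. Thus every term on the right has alternating sum zero over $S\subseteq I\setminus\{j\}$, and
\[
\sum_{S\subseteq I\setminus\{j\}}(-1)^{|S|}p^S_{j,b}=0.
\]
Summing over $j$ shows that the left side of \eqref{eq:alt} is zero. This proves \eqref{eq:identity}.

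Now suppose that $\lambda_i<1$ for all $i$. Since $\sum_i\lambda_i=2$, any two pairs $\{i,j\}$ with $\lambda_i+\lambda_j>1$ intersect. So these pairs form a star or a triangle. A single pair contributes less than one to \eqref{eq:identity}. A star with center $i$ and at least two leaves contributes at most $(2-\lambda_i)-2(1-\lambda_i)=\lambda_i<1$. So the pairs form a triangle on some agents $i,j,k$, and \eqref{eq:identity} reads $2(\lambda_i+\lambda_j+\lambda_k)-3=1$. These three agents therefore own all of $c$ and $d$.
\end{proof}

\noindent\textbf{A bound in markets for three objects.}

Fix distinct objects $a,b,c$. We consider profiles in which everyone ranks these three first and ranks the remaining objects in a common order. We name a report by its first three objects. By (O1), each agent $i$ receives exactly $s_i=\w_i(\{a,b,c\})$ of the three objects. For $K\subseteq I$, let $s_K=\sum_{i\in K}s_i$.

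\begin{lemma}\label{lem:three}
Let $I$ be the disjoint union of $\{\alpha\}$, $\{\beta\}$, $K$, and $M$. Suppose that all owners of $a$ are in $\{\alpha\}\cup M$ and that $s_M<1$. If $\alpha$ and $\beta$ report $cab$, the agents in $K$ report $bca$, and those in $M$ report $acb$, then $\alpha$ receives at most $1-s_\beta$ of $c$.
\end{lemma}

\begin{proof}
Keep the reports of $K$ and $M$ fixed. By IR, the agents in $K$ never hold $a$. We go through four pairs of reports of $(\alpha,\beta)$.

At $(bca,cba)$, IR implies that $\beta$ does not hold $a$. Since $s_M<1$, someone outside $M$ holds $a$, and she prefers both $b$ and $c$ to it. By (O3), the agents in $M$ hold neither $b$ nor $c$. If $\beta$ held $b$, then by (O3) neither $\alpha$ nor the agents in $K$ would hold $c$, and $\beta$ would receive more than one unit. So $\beta$ receives $s_\beta$ of $c$.

At $(bca,cab)$, agent $\beta$ still receives $s_\beta$ of $c$, by (O2). The agents in $K$ receive $s_K$ of $\{b,c\}$. So the amount of $\{b,c\}$ that $\alpha$ receives is at most
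\[
2-s_\beta-s_K=s_\alpha+s_M-1<s_\alpha.
\]

At $(cba,cab)$, the same bound holds by (O2), so $\alpha$ holds $a$. By (O3), neither $\beta$ nor the agents in $M$ hold $b$. Thus $\alpha$ receives at least $1-s_K$ of $b$, and therefore at most $1-s_\beta$ of $c$.

At $(cab,cab)$, she receives the same amount of $c$, by (O2).
\end{proof}

Since IR guarantees $\alpha$ at least $\w_{\alpha,c}$ of $c$ at this profile,
\begin{equation}\label{eq:forbidden}
\text{the hypotheses of Lemma \ref{lem:three} cannot hold with $s_\beta=1$ and $\w_{\alpha,c}>0$.}
\end{equation}

\noindent\textbf{Every endowment matrix with co-ownership leads to a contradiction.}

As $n\ge4$, one of the following three cases applies.

\medskip
\textit{Case 1: at least two objects are not co-owned.} Let $\alpha$ own all of $a$ and let $\beta$ own all of $b$. Let $c$ be co-owned, let $\ell$ be one of its owners, and put $M=\{\ell\}$. Then $0<s_\ell<1$ and $s_\beta=1$. At the profile of Lemma \ref{lem:three}, $\alpha$ does not hold $c$. By IR, neither $\alpha$ nor $\ell$ holds $b$. So $\alpha$ receives all of $a$, and $\ell$ holds $c$. But $\alpha$ prefers $c$ to $a$ and $\ell$ prefers $a$ to $c$, contrary to (O3).

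\medskip
\textit{Case 2: $n=4$ and $m=3$.} Let agents $1,2,3$ share the co-owned objects.

Suppose first that each of these objects has exactly two owners. Then each of the three agents owns exactly two objects. Let $\alpha$ be one of them, let $a$ and $c$ be her objects, and let $\ell$ be the other owner of $a$. The second object of $\ell$ is not $c$, for otherwise the third object would have a single owner. Let $\beta$ be agent $4$ and let $b$ be her object. With $M=\{\ell\}$ we have $s_M<1$, $s_\beta=1$, and $\w_{\alpha,c}>0$, contrary to \eqref{eq:forbidden}.

Suppose next that some object $d$ has three owners. Let $b,c$ be the other co-owned objects, let $\alpha$ be agent $4$, and let $a$ be her object. Then $s_1,s_2,s_3<1$. Let $\alpha$ report $cab$, let $3$ report $bca$, and let each of $1$ and $2$ report $cab$ or $acb$. In every resulting outcome $p$, someone other than $3$ holds $b$ and prefers both $a$ and $c$ to it. By (O3), agent $3$ receives $s_3$ of $b$ and holds neither $a$ nor $c$. By IR, $\alpha$ does not hold $b$. Hence
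\begin{equation}\label{eq:bsum}
p_{1,b}+p_{2,b}=1-s_3>0.
\end{equation}
Let $1$ report $cab$ and $2$ report $acb$. Since $s_2<1$, either $\alpha$ or $1$ holds $a$, so $2$ does not hold $c$ by (O3). Lemma \ref{lem:three}, with $\beta=1$ and $M=\{2\}$, gives $p_{\alpha,c}\le1-s_1$. So $p_{1,c}=s_1$, and then $p_{1,b}=0$ and $p_{2,b}=1-s_3$. By (O2), agent $2$ also receives $1-s_3$ of $b$ when both report $cab$. Exchanging the roles of $1$ and $2$ shows that agent $1$ does too. This contradicts \eqref{eq:bsum}.

\medskip
\textit{Case 3: $m\ge4$.} Consider only the $m$ co-owned objects and their $m$ owners. Call two objects \textit{adjacent} if some agent owns exactly these two. By Lemma \ref{lem:identity}, two nonadjacent objects have at most three owners in total. As each object has at least two owners, any two objects, adjacent or not, have a common owner.

If every object had exactly two owners, every agent would own exactly two objects. The $m$ agents could not then provide a common owner for each of the $\binom m2>m$ pairs. So some object $c$ has at least three owners.

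We claim that $c$ is adjacent to every other object. Suppose that it is not adjacent to $d$. Then $c$ has exactly three owners, and they include all owners of every object not adjacent to $c$. At least two of them own $d$, and each of those owns a third object. So $c$ is adjacent to at most one object, and it is not adjacent to at least $m-2\ge2$ objects. The three owners of $c$ then own all of $c$ and all of two further objects, and hence nothing else. A fourth object has no common owner with $c$, a contradiction.

Thus, for each object $o\ne c$, some agent owns exactly $c$ and $o$. This accounts for $m-1$ agents. The remaining agent $\ell$ must own each of the $m-1\ge3$ objects other than $c$, since they are co-owned. Take two of them, $a$ and $b$. Let $\alpha$ own exactly $a$ and $c$, let $\beta$ own exactly $b$ and $c$, and put $M=\{\ell\}$. Since $\ell$ owns an object outside $\{a,b,c\}$, we have $s_M<1$. Also $s_\beta=1$ and $\w_{\alpha,c}>0$, contrary to \eqref{eq:forbidden}.

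\subsection{Proof of the third statement}

Let all entries of $\w$ be positive, and suppose that a strategy-proof $\varphi$ selects from the weak core. Take distinct objects $a,b,c,d$, to be chosen below, and a common ranking that begins with $a,b,c,d$.

Suppose that $j$ swaps $a$ and $b$ in her report, another agent $k$ swaps $c$ and $d$, and the rest report the common ranking. By (O1) and IR, the outcome consists of two sets of trades. Each $i\ne j$ gives $u_i\in[0,\w_{i,b}]$ of $b$ to $j$ in return for $a$, with $\sum_{i\ne j}u_i\le\w_{j,a}$. Each $i\neq k$ gives $v_i\in[0,\w_{i,d}]$ of $d$ to $k$ in return for $c$, with $\sum_{i\ne k}v_i\le\w_{k,c}$. Write
\[
j\to_1k\ \text{ if }\ u_k=\min\{\w_{j,a},\w_{k,b}\},\qquad
k\to_2j\ \text{ if }\ v_j=\min\{\w_{k,c},\w_{j,d}\}.
\]
By (O2), $u_k$ equals the amount that $k$ trades at the profile where only $j$ departs from the common ranking. That profile does not depend on $k$, and the same reasoning applies to $v_j$. Therefore
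\begin{equation}\label{eq:budget}
\sum_{k:\,j\to_1k}\min\{\w_{j,a},\w_{k,b}\}\le\w_{j,a},\qquad
\sum_{j:\,k\to_2j}\min\{\w_{k,c},\w_{j,d}\}\le\w_{k,c}.
\end{equation}
In particular, if $j\to_1k$ and $\w_{k,b}\ge\w_{j,a}$, then $j\to_1k'$ holds for no other $k'$. The analogous statement holds for $\to_2$.

Call $j$ \textit{light for} $(a,b)$ if the other agents together own at least $2\w_{j,a}$ of $b$, and still own at least $\w_{j,a}$ of $b$ after any two of them are removed. Define lightness for $(c,d)$ in the same way.

\begin{lemma}\label{lem:dichotomy}
If $j$ is light for $(a,b)$ and $k\ne j$ is light for $(c,d)$, then $j\to_1k$ or $k\to_2j$.
\end{lemma}

\begin{proof}
Suppose that neither holds, and consider the outcome when $j$ and $k$ make their swaps. Let $D$ be the set of agents $i\ne j,k$ with $u_i=\w_{i,b}$ and $v_i=\w_{i,d}$. If $D$ is nonempty, put $E=D$. Otherwise, let $E$ consist of one agent $i\ne j,k$ with $u_i>0$, if there is one, and one agent $i\ne j,k$ with $v_i>0$, if there is one. Put $S=I\setminus E$. Then
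\[
\sum_{i\in S\setminus\{j\}}u_i<\w_{j,a}\le\sum_{i\in S\setminus\{j\}}\w_{i,b}.
\]
The first inequality holds because either $E$ contains an agent with $u_i>0$, or the sum equals $u_k<\w_{j,a}$. The second follows from lightness, because either $|E|\le2$, or $E=D$ and its agents own $\sum_{i\in D}u_i\le\w_{j,a}$ of $b$.

Hence there is $\theta\in(0,1]$ such that the amounts $u'_i=u_i+\theta(\w_{i,b}-u_i)$, for $i\in S\setminus\{j\}$, sum to $\w_{j,a}$. Define $v'_i$ for $i\in S\setminus\{k\}$ in the same way. The coalition $S$ can make these trades with its own endowments, and no member is hurt in either pair of objects. Agent $k$ gains in the first pair and agent $j$ in the second. Every other member gains in at least one, because she is not in $D$. So $S$ strongly blocks the outcome, a contradiction.
\end{proof}

\noindent\textbf{There are four objects of which nobody owns more than $1/4$.}

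Let $a,b,c,d$ be these objects. Every agent is light for both pairs. Give each ordered pair $(j,k)$ of distinct agents the weight $\w_{j,d}\,\w_{k,b}$. The total weight is $1-\sum_i\w_{i,d}\,\w_{i,b}\ge3/4$.

By \eqref{eq:budget}, for each $j$ the set of $k$ with $j\to_1k$ is either a single agent or owns at most $\w_{j,a}$ of $b$. In both cases it owns at most $1/4$ of $b$. So the pairs with $j\to_1k$ have total weight at most $1/4$, and likewise for the pairs with $k\to_2j$. By Lemma \ref{lem:dichotomy} these are all the pairs, which gives $3/4\le1/2$, a contradiction.

\bigskip
\noindent\textbf{There are at least $131$ agents.}

For each object $o$, order the agents by decreasing shares of $o$, breaking ties in a fixed way. Let $H_r(o)$ be the set of the first $r$ agents, and let $\sigma_r(o)$ be the share of the $r$th. Call the first agent the \textit{main owner} of $o$. By the previous case, we may assume that at least $128$ objects have $\sigma_1(o)>1/4$. We choose among these objects only. An agent is the main owner of at most three of them.

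Choose four disjoint pairs of objects in turn, so that the main owners of both objects in each pair lie outside $H_7(o)$ for every object $o$ in an earlier pair. This is possible because at most six earlier objects exclude at most $42$ agents, and hence at most $126$ objects, the earlier objects included.

Compare the two objects of a pair according to $\sigma_4$, $\sigma_7$, and $\sigma_{10}$. Two of the three comparisons go weakly in the same direction, and there are only three ways to choose two of these indices. So two of the four pairs use the same indices $r<s$. Name the earlier pair $(a,b)$ and the later pair $(c,d)$ so that
\[
\sigma_t(a)\le\sigma_t(b)\quad\text{and}\quad\sigma_t(c)\le\sigma_t(d)\qquad\text{for }t\in\{r,s\}.
\]
Here $4\le r\le7$ and $r+3\le s\le10$.

Let $J=I\setminus H_{r-1}(a)$ and $K=I\setminus H_{r-1}(c)$. For $j\in J$, every agent in $H_r(b)$ owns at least $\w_{j,a}$ of $b$. At least three of these agents differ from $j$, so $j$ is light for $(a,b)$. Similarly, for $k\in K$, every agent in $H_r(d)$ owns at least $\w_{k,c}$ of $d$, and $k$ is light for $(c,d)$.

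Let $j^*$ be the main owner of $d$. By construction, $j^*\in J\cap H_r(d)$ and $j^*\notin H_r(b)$. Since $|H_r(b)|>|H_{r-1}(c)|$, there is $k^*\in K\cap H_r(b)$, and $k^*\ne j^*$. By Lemma \ref{lem:dichotomy}, $j^*\to_1k^*$ or $k^*\to_2j^*$. The remaining argument is symmetric in the two pairs, so assume that $j^*\to_1k^*$.

Since $\w_{k^*,b}\ge\w_{j^*,a}$, we have $j^*\to_1k$ for no other $k$. By Lemma \ref{lem:dichotomy}, every $k\in K\setminus\{j^*,k^*\}$ then has $k\to_2j^*$. Since $\w_{j^*,d}\ge\w_{k,c}$, such a $k$ has $k\to_2j$ for no other $j$. Applying Lemma \ref{lem:dichotomy} once more gives
\begin{equation}\label{eq:all}
j\to_1k\qquad\text{for all }j\in J\setminus\{j^*\}\text{ and }k\in K\setminus\{j^*,k^*,j\}.
\end{equation}
Choose $j\ne j^*$ outside $H_{s-1}(a)$. Then $j\in J$ and $\w_{j,a}\le\sigma_s(b)$. Since $s>(r-1)+3$, the set $K\setminus\{j^*,k^*,j\}$ contains some $k\in H_s(b)$, and $\w_{k,b}\ge\w_{j,a}$. It also contains an agent $k'\neq k$. By \eqref{eq:all}, both $j\to_1k$ and $j\to_1k'$ hold, contrary to \eqref{eq:budget}.

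The proof of \autoref{thm} is complete.

\begin{thebibliography}{99}

\bibitem[Abdulkadiro\u{g}lu and S\"onmez(1998)]{AbS98}
Abdulkadiro\u{g}lu, Atila, and Tayfun S\"onmez. 1998. ``Random serial dictatorship and the core from random endowments in house allocation problems.'' \textit{Econometrica}, 66(3): 689--701.

\bibitem[Athanassoglou and Sethuraman(2011)]{AS11}
Athanassoglou, Stergios, and Jay Sethuraman. 2011. ``House allocation with fractional endowments.'' \textit{International Journal of Game Theory}, 40(3): 481--513.

\bibitem[Aziz(2015)]{Aziz15}
Aziz, Haris. 2015. ``An impossibility result for housing markets with fractional endowments.'' arXiv:1509.03915.

\bibitem[Basteck(2018)]{Basteck18}
Basteck, Christian. 2018. ``Fair solutions to the random assignment problem.'' \textit{Journal of Mathematical Economics}, 79: 163--172.

\bibitem[Bir\'o, Klijn and P\'apai(2022)]{BKP22}
Bir\'o, P\'eter, Flip Klijn, and Szilvia P\'apai. 2022. ``Balanced exchange in a multi-unit Shapley--Scarf market.'' Working paper.

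\bibitem[Bogomolnaia and Moulin(2001)]{BM01}
Bogomolnaia, Anna, and Herv\'e Moulin. 2001. ``A new solution to the random assignment problem.'' \textit{Journal of Economic Theory}, 100(2): 295--328.

\bibitem[Braverman et al.(2026)]{BLXZ26}
Braverman, Mark, Jingyi Liu, Eric Xue, and Chenghan Zhou. 2026. ``Stronger core results with multidimensional prices.'' arXiv:2603.17862.

\bibitem[Ekici(2024)]{Ekici24}
Ekici, \"Ozg\"un. 2024. ``Pair-efficient reallocation of indivisible objects.'' \textit{Theoretical Economics}, 19(2): 551--564.

\bibitem[Kesten(2009)]{Kesten09}
Kesten, Onur. 2009. ``Why do popular mechanisms lack efficiency in random environments?'' \textit{Journal of Economic Theory}, 144(5): 2209--2226.

\bibitem[Liu and Zeng(2019)]{LZ19}
Liu, Peng, and Huaxia Zeng. 2019. ``Random assignments on preference domains with a tier structure.'' \textit{Journal of Mathematical Economics}, 84: 176--194.

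\bibitem[Mennle and Seuken(2020)]{MS20}
Mennle, Timo, and Sven Seuken. 2020. ``Two new impossibility results for the random assignment problem.'' arXiv:2007.07100.

\bibitem[Nesterov(2017)]{Nesterov17}
Nesterov, Alexander S. 2017. ``Fairness and efficiency in strategy-proof object allocation mechanisms.'' \textit{Journal of Economic Theory}, 170: 145--168.

\bibitem[Roth(1982)]{Roth82}
Roth, Alvin E. 1982. ``Incentive compatibility in a market with indivisible goods.'' \textit{Economics Letters}, 9(2): 127--132.

\bibitem[Roth and Postlewaite(1977)]{RP77}
Roth, Alvin E., and Andrew Postlewaite. 1977. ``Weak versus strong domination in a market with indivisible goods.'' \textit{Journal of Mathematical Economics}, 4(2): 131--137.

\bibitem[Shapley and Scarf(1974)]{SS74}
Shapley, Lloyd, and Herbert Scarf. 1974. ``On cores and indivisibility.'' \textit{Journal of Mathematical Economics}, 1(1): 23--37.

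\bibitem[Walker(1980)]{Walker80}
Walker, Mark. 1980. ``On the nonexistence of a dominant strategy mechanism for making optimal public decisions.'' \textit{Econometrica}, 48(6): 1521--1540.

\bibitem[Yu and Zhang(2021)]{YZ21}
Yu, Jingsheng, and Jun Zhang. 2021. ``Efficient and fair trading algorithms in market design environments.'' arXiv:2005.06878.

\bibitem[Yu and Zhang(2025)]{YZ25}
Yu, Jingsheng, and Jun Zhang. 2025. ``The core in the housing market model with fractional endowments.'' arXiv:2508.11151.

\end{thebibliography}

\end{document}
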